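# ON THE OPTIMAL CHOICE OF PRECISION IN NONSMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A convex $M$-Lipschitz function on $\mathbb R^n$, with a minimizer in a known ball of radius $R$, is to be minimized to accuracy $\Delta\le MR/4$. As in Lagrangian relaxation, a linearization with any prescribed error $\varepsilon$ is available at a cost $c(\varepsilon)$. We assume that $c$ is nonincreasing and grows by at most a fixed factor when $\varepsilon$ is halved. In every dimension, we determine the least worst-case total cost over all deterministic methods, up to constants depending only on that factor.

If $MR/\Delta$ is bounded by a fixed power of $n$, no deterministic rule for varying the precision gains more than a constant over using $\varepsilon=\Delta/2$ throughout. For higher accuracy, a schedule with $O(n\log n)$ calls per stage is optimal. For $c(\varepsilon)=\varepsilon^{-\alpha}$ with $\alpha>0$, it replaces the usual factor $\log(MR/\Delta)$ by $\log n$. No deterministic method removes this last factor, although $O(n)$ precise calls would suffice if coarse calls were free. Randomization gains at most a factor $O(\log n)$. For deterministic methods with fewer than $n$ calls, we find the exact condition that the errors must satisfy.

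**Key words.** Nonsmooth convex optimization, inexact oracle, Lagrangian relaxation, cutting planes, oracle complexity.

**AMS subject classifications.** 90C25, 90C60.

## 1 Introduction

This paper concerns the problem

$$f^*=\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is convex and $M$-Lipschitz, and has a minimizer $x^*$ with $\|x^*\|\le R$. The function is known only through inexact linearizations. A *call* specifies a point $x$ and an error bound $\varepsilon\ge0$. It returns $\tilde f\in\mathbb R$ and $g\in\mathbb R^n$ with

$$\tilde f\ge f(x)-\varepsilon,\qquad f(y)\ge\tilde f+\langle g,y-x\rangle\quad\forall\,y\in\mathbb R^n.\tag{2}$$

In particular, $\|g\|\le M$. The leading example is a Lagrangian dual function

$$f(x)=\max\{q(\xi)+\langle x,h(\xi)\rangle\mid\xi\in\Xi\},\tag{3}$$

where any $\varepsilon$-optimal $\xi$ gives a pair satisfying (2). The maximization in (3) often dominates the running time, and it becomes more expensive as $\varepsilon$ decreases.

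Solodov [17] asked how precise the evaluations must be to meet a given tolerance, so that no effort is wasted on (3). He proved that a proximal bundle method passes its stopping test when the errors are eventually below an explicit fraction of the tolerance. This identifies a sufficient precision. It leaves open how many calls need that precision, and how much cheaper calls can save. We measure accuracy by the objective value and study the following question:

> Among all methods, and all rules for choosing the precision of each call, what is the least total effort that solves (1) to accuracy $\Delta$?

A *method* knows $n,M,R,\Delta$ and chooses each pair $(x,\varepsilon)$ from the earlier answers. It must stop at a point $\hat x$ with $f(\hat x)-f^*<\Delta$, for every $f$ as above and all answers satisfying (2). One such interaction is a *run*. The *work* of a run is $\sum_kc(\varepsilon_k)$, and other computations are free. The cost $c$ is positive and nonincreasing, with $c(0)=\infty$ allowed, and for some $D\ge1$,

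$$c(s)\le D\,c(2s)<\infty\quad\forall\,s>0.\tag{4}$$

Let $W$ be the infimum, over deterministic methods, of the worst-case work. Put $\rho=MR/\Delta$ and assume $\rho\ge4$. Our main result, Theorem 7, is that

$$W\asymp\begin{cases}n\ln(1+\rho^2/n)\,c(\Delta),&\rho\le n,\\[4pt] n\ln(1+n)\,c(\Delta)+n\displaystyle\int_\Delta^{MR/n}c(s)\,\frac{ds}s,&\rho>n,\end{cases}\tag{5}$$

with constants depending only on $D$.

For $c\equiv1$, formula (5) is the ordinary oracle complexity, of order $n\ln(1+\rho^2/n)$. Consequently, if $\rho\le n^k$ with $k\ge1$, the constant error $\Delta/2$ is optimal up to a factor $O(k)$. Starting coarsely and tightening the precision then brings no further worst-case gain. For larger $\rho$ it can. If $c(s)=s^{-\alpha}$ with $\alpha>0$ and $\rho>n$, the whole optimization costs as much as $\Theta(n\ln(1+n))$ calls with error $\Delta$, however small $\Delta$ is.

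The difficult part of (5) is the logarithm multiplying $c(\Delta)$. If calls with error $2\Delta$ were free, $8n$ finer calls would always suffice (see the end of the paper). Theorem 6 shows that, for large $n$ and $\rho\ge n$, a deterministic method needs order $n\ln n$ finer calls unless it makes at least $\exp(n^{1/4})$ calls in all.

When the dimension exceeds the number of calls, Theorem 8 gives an exact answer for deterministic methods. The errors $\varepsilon_1,\dots,\varepsilon_N$ are sufficient if and only if

$$\Delta^2+\sum_{k=1}^N(\Delta-\varepsilon_k)_+^2>M^2R^2.\tag{6}$$

Earlier work on the oracle (2) mostly concerns particular methods. Vanishing errors are treated in [12], and nonvanishing errors in [17, 13, 6]. Level methods that request accuracy on demand are developed in [5]. Cutting-plane methods are known to tolerate a fixed error; see [9], and [19] for a method covering all dimensions. The schedules in [18] minimize total cost subject to the convergence estimate of a given algorithm. Costly accuracy is also studied in [16], with errors measured in the norm of the gradient. Lower bounds are classical for exact oracles [15, 3, 8], and [7] proves that errors must accumulate in accelerated methods. We know of no earlier matching bounds on the work when both the method and the errors in (2) are free to vary.

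Some ingredients are adapted from the literature. Proposition 2 combines the center-of-gravity argument with the Gaussian comparison of [11]. The simplex in Algorithm 2.2 is in the spirit of the rounding procedures in [10]. Proposition 4 is a cost-weighted form of the nested-cube bounds of [15, 3]. The masking of steep pieces in Theorem 6 is related to the wall function of [4]. For zero errors, Theorem 8 reduces to the exact bound in [8].

We use the Euclidean norm, write $t_+=\max\{t,0\}$, and denote volume by $\operatorname{vol}$. The symbols $\asymp$ and $\gtrsim$ hide constants depending only on $D$, unless stated otherwise. Rescaling $x$ and $f$ does not change $\rho$ or $D$. Except in the proof of Theorem 6, we therefore take $M=R=1$ and $\Delta=1/\rho$.

## 2 The Methods

The first method is used when $\rho\le n$. It keeps the error fixed and calls the oracle at the mean of a log-concave measure.

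**Algorithm 2.1** *Set $\delta=\Delta/2$, $\sigma=\delta/4$ and $N=\lceil4n\ln(1+64\rho^2/n)\rceil$. Let $\mu_0$ be the centered Gaussian measure with covariance $(\sigma^2+1/n)I$. Perform Steps 1 and 2 for $k=1,\dots,N$.*

1. `Call the oracle.` Let $x^k$ be the mean of the normalized measure $\mu_{k-1}$. Obtain $(\tilde f_k,g^k)$ at $x^k$ with error $\delta$.

2. `Reweight.` Set $d\mu_k=e^{-\psi_k}d\mu_{k-1}$, where $\psi_k(y)=(1+\langle g^k,y-x^k\rangle/\delta)_+$.

3. `Output.` Return a point $x^k$ with the least $\tilde f_k$.

The second method is used when $\rho>n$. It works in stages and divides the error by $2n$ after each stage. A good point from one stage is not enough to make the next stage short, because the level sets around that point may be very thin. Each stage therefore also fits a convex body to a level set while calls are still cheap. Let $B$ be the closed unit ball.

**Algorithm 2.2** *Set $\delta_j=(2n)^j\Delta/2$, and let $S$ be the least integer with $\delta_S\ge2$. Set $K_S=B$ and $j=S-1$. Every call in stage $j$ has error $\delta_j$. To "cut $K$" after a call at $x$ means to replace $K$ by $\{y\in K\mid\langle g,y-x\rangle\le0\}$.*

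1. `Find a good point.` Set $K=K_{j+1}$. Call the oracle at the centroid of $K$ and cut $K$. Do this $\lceil3n\ln(64n^3)\rceil$ times, or until $g=0$ is returned. Let $U$ be the least value $\tilde f$ obtained, and let $p^0$ be the corresponding point.

2. `Stopping test.` If $j=0$, return $p^0$.

3. `Fit a body to the level set.` Reset $K=K_{j+1}$. For $i=1,\dots,n$, choose a unit vector $a^i$ orthogonal to $p^1-p^0,\dots,p^{i-1}-p^0$, and repeat (a) and (b) until $p^i$ is defined.

   (a) Let $w$ be the width of $K$ in the direction $a^i$. Call the oracle at the centroid $x$ of the larger, by volume, of the two sets
   $$K^\pm=\{y\in K\mid\pm\langle a^i,y-p^0\rangle\ge w/(4n)\}.$$

   (b) If $\tilde f\le U+2\delta_j$, set $p^i=x$. Otherwise, cut $K$.

4. `Increase the precision.` Set $K_j=K$, decrease $j$ by one, and go to Step 1.

The cuts of Step 1 are discarded because, with inexact data, they may remove every minimizer. We make no claim about the arithmetic cost of computing means and centroids.

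## 3 Convergence Properties

We first record the published facts used below.

**Lemma 1**

(a) *Under a log-concave probability density on $\mathbb R^n$, every closed half-space containing the mean has probability at least $1/e$* [14, Section 5].

(b) *Under such a density, a linear functional with standard deviation $s>0$ has density at most $1/s$* [14, Section 5].

(c) *A Gaussian measure with covariance $r^2I$, conditioned on a convex body, has covariance at most $r^2I$* [2].

(d) *If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $\|u\|\le1$, then $\Pr\{\langle v,u\rangle>t\}\le e^{-dt^2/2}$ for $t\ge0$* [1, Lemma 2.2].

**Proposition 2** *Algorithm 2.1 returns a point $\hat x$ with $f(\hat x)-f^*<\Delta$.*

*Proof.* Suppose not. Then every $\tilde f_k$ is at least $f(\hat x)-\delta\ge f^*+\delta$. By (2), $\langle g^k,x^*-x^k\rangle\le-\delta$, and hence

$$\psi_k(y)\le\langle g^k,y-x^*\rangle_+/\delta.$$

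Let $\pi$ be the Gaussian measure with mean $x^*$ and covariance $\sigma^2I$. Then $\mathbb E_\pi\psi_k\le\sigma/(\delta\sqrt{2\pi})<1/10$. Its relative entropy with respect to $\mu_0$ is

$$\frac12\left(\frac{n\sigma^2+\|x^*\|^2}{\sigma^2+1/n}-n\right)+\frac n2\ln\left(1+\frac1{n\sigma^2}\right)\le\frac n2\ln\left(1+\frac{64\rho^2}n\right).$$

Jensen's inequality therefore gives

$$\ln\mu_N(\mathbb R^n)\ge-\frac N{10}-\frac n2\ln\left(1+\frac{64\rho^2}n\right).$$

On the other hand, $\psi_k\ge1$ on a half-space containing $x^k$. By Lemma 1(a), each step multiplies the total mass by at most $1-(1-e^{-1})/e<e^{-1/4}$. Thus $\ln\mu_N(\mathbb R^n)\le-N/4$. The two estimates give $N\le\frac{10}3n\ln(1+64\rho^2/n)$, contrary to the choice of $N$. ∎

For Algorithm 2.2, define $L(t)=\{x\in B\mid f(x)\le f^*+t\}$. Contraction toward $x^*$ shows that

$$0<\operatorname{vol}L(t)\le(t/s)^n\operatorname{vol}L(s),\qquad0<s\le t.\tag{7}$$

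**Proposition 3** *Algorithm 2.2 makes at most $44\,n\ln(4n)$ calls in each stage, and returns a point $\hat x$ with $f(\hat x)-f^*<\Delta$.*

*Proof.* We prove by downward induction that, for $j\ge1$,

$$L(\delta_j)\subset K_j\subset B,\qquad\operatorname{vol}K_j\le(16n^2)^n\operatorname{vol}L(\delta_j).\tag{8}$$

For $j=S$ this holds because $L(\delta_S)=B$. Assume (8) for $j+1$ and consider stage $j$.

Suppose that every value obtained in Step 1 is at least $f^*+\delta_j$. By (2), each call then has $\langle g,y-x\rangle<0$ for all $y\in L(\delta_j/2)$. Hence $g\ne0$, and this set survives every cut. By (7) and (8),

$$\operatorname{vol}K_{j+1}\le(64n^3)^n\operatorname{vol}L(\delta_j/2).$$

Each cut multiplies the volume by at most $1-1/e<e^{-1/3}$, so the prescribed number of cuts gives a contradiction. Therefore

$$f^*-\delta_j\le U<f^*+\delta_j,\qquad f(p^0)<f^*+2\delta_j.\tag{9}$$

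For $j=0$, this is the claimed accuracy.

In Step 3, a cut is made only if $\tilde f>U+2\delta_j\ge f^*+\delta_j$. Such a cut has $g\neq0$ and preserves $L(\delta_j)$.

Every section of $K$ orthogonal to $a^i$ has $(n-1)$-dimensional volume at most $n\operatorname{vol}K/w$, because $K$ contains two cones over that section with total height $w$. The slab between $K^+$ and $K^-$ thus contains at most half of the volume of $K$. The larger of $K^\pm$ contains at least a quarter, so by Lemma 1(a) each cut removes at least the fraction $1/(4e)$ of $K$.

Since $\operatorname{vol}K_{j+1}\le(32n^3)^n\operatorname{vol}L(\delta_j)$, Step 3 makes at most $4en\ln(32n^3)$ cuts. The whole stage makes at most

$$3n\ln(64n^3)+1+4en\ln(32n^3)+n\le44\,n\ln(4n)$$

calls.

It remains to bound $\operatorname{vol}K_j$. Let $w_i$ be the width used when $p^i$ was accepted. Let $A$ have rows $a^i$, and let $X$ have columns $p^i-p^0$. The matrix $AX$ is triangular, and its $i$th diagonal entry has absolute value at least $w_i/(4n)$. The body $K_j$ has width at most $w_i$ in the direction $a^i$. Hence

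$$\operatorname{vol}K_j\le\frac{\prod_iw_i}{|\det A|}\le(4n)^n|\det X|=(4n)^n\,n!\,\operatorname{vol}\operatorname{conv}\{p^0,\dots,p^n\}.$$

By (9) and the acceptance test, this simplex lies in $L(4\delta_j)$. Now (7) gives (8). ∎

## 4 Optimality Properties

The first lower bound also covers randomized methods. Such a method must stop almost surely and succeed with probability at least $2/3$, for every $f$ and every oracle satisfying (2). Its work is measured in expectation.

**Proposition 4** *Let $m\le n$ be a positive integer with $4\sqrt m\le\rho$. Set $\tau_p=8^{-p}/\sqrt m$, and let $P\ge1$ be the largest integer with $2\tau_P\ge\Delta$. Every randomized method has worst-case expected work at least*

$$\frac m6\sum_{p=0}^{P-1}c(\tau_p).$$

*Proof.* Choose independent uniform sign vectors $s^0,\dots,s^{P-1}\in\{-1,1\}^m$. Let $C_p\subset\mathbb R^m$ be the cube with half-side $h_p=4^{-p}/\sqrt m$ and center $z^p$, where

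$$z^0=0,\qquad z^{p+1}=z^p-\tfrac34h_ps^p.$$

These cubes are nested and lie in the unit ball. Let $d_p(x)$ be the $\ell_\infty$-distance from $(x_1,\dots,x_m)$ to $C_p$, and put

$$f_p=\max_{0\le k\le p}2^{-k}d_k,\qquad f=f_P.$$

Then $f$ is admissible in (1), with $f^*=0$. For $k>p$ we have $d_k\le d_p+2h_p$, so $2^{-k}d_k\le f_p/2+\tau_p$. Consequently,

$$f_p\le f\le f_p+\tau_p,\qquad f\le\max\{f_p,2\tau_p\}.\tag{10}$$

The oracle discloses the signs gradually. At a call $(x,\varepsilon)$, let $p$ be the first index for which $s^p$ is not fully disclosed, with $p=P$ if there is none. The function $f_p$ is then known. If $p=P$ or $\varepsilon\ge\tau_p$, the oracle returns an affine piece of $f_p$ active at $x$. This is valid by (10).

Otherwise, it discloses the hidden sign $s^p_i$ for which $|x_i-z^p_i|$ is largest. Call this a *hit* if $s_i^p(x_i-z_i^p)\ge0$. After a hit, the distance from $x_i$ to the $i$th side of $C_{p+1}$ is $|x_i-z_i^p|+h_p/2$, and no coordinate with a hidden sign has a larger distance. The disclosed signs thus determine a piece of $f_{p+1}$ active at $x$, and $f_{p+1}(x)\ge2\tau_{p+1}$. By (10),

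$$f(x)=f_{p+1}(x)\ge\Delta,\tag{11}$$

and the oracle returns that piece. If there is no hit, it repeats the procedure with the same $(x,\varepsilon)$.

The answers depend only on disclosed signs, so each disclosure is a hit with conditional probability at least $1/2$. A call therefore discloses at most two signs in conditional expectation. Assign the weight $c(\tau_p)$ to each sign of $s^p$. A call discloses such a sign only if $\varepsilon<\tau_p$, in which case $c(\varepsilon)\ge c(\tau_p)$. Hence the expected disclosed weight is at most twice the expected work.

If a sign is still hidden when the method stops, make one more disclosure at $\hat x$. By (11), the method fails with conditional probability at least $1/2$. So all signs must be disclosed during the run with probability at least $1/3$. This proves the bound on average over the signs, and hence for some choice of them. ∎

Proposition 4 forces at most order $n$ calls with error comparable to $\Delta$. To force more, we keep track of the possible minimizers through a conditioned Gaussian measure. Let $\nu$ be the centered Gaussian measure with covariance $r^2I$. For a convex body $K$, let $\nu_K$ be $\nu$ conditioned on $K$, with mean $\bar y(K)$ and covariance $\Sigma(K)$.

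**Lemma 5** *For convex bodies $K'\subset K$ and a unit vector $u$,*

$$\nu_K\{y\mid\langle u,y-\bar y(K)\rangle>1/2\}\le e^{-1/(8r^2)},\tag{12}$$

$$\|\bar y(K')-\bar y(K)\|^2\le2r^2\ln\frac{\nu(K)}{\nu(K')},\tag{13}$$

$$\det\Sigma(K)\ge(r^2/e)^n\,\nu(K)^2.\tag{14}$$

*Proof.* Let $\Lambda(t)=\ln\mathbb E_{\nu_K}e^{t\langle u,y-\bar y(K)\rangle}$. Then $\Lambda(0)=\Lambda'(0)=0$. Also, $\Lambda''(t)$ is the variance of $\langle u,y\rangle$ under a translate of $\nu$ conditioned on $K$. Lemma 1(c) gives $\Lambda(t)\le t^2r^2/2$, and Markov's inequality gives (12).

Write $\bar y(K')-\bar y(K)=au$ with $a\ge0$ and $\|u\|=1$. Jensen's inequality under $\nu_{K'}$ yields $ta\le\Lambda(t)+\ln(\nu(K)/\nu(K'))$. Taking $t=a/r^2$ proves (13).

The density of $\nu_K$ is at most $(2\pi r^2)^{-n/2}/\nu(K)$, so its entropy is at least $\frac n2\ln(2\pi r^2)+\ln\nu(K)$. Gaussian measures maximize entropy for a given covariance, so it is at most $\frac12\ln((2\pi e)^n\det\Sigma(K))$. This gives (14). ∎

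The next construction uses two kinds of affine pieces. *Steep* pieces locate the minimizer, and each precise call reveals one of them. They are nearly constant on the earlier estimates of the minimizer, so coarse calls at those estimates need not detect them. Elsewhere they lie below *masking* pieces, which say almost nothing about the minimizer.

**Theorem 6** *For each $\kappa\in(0,1]$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $J$ be a positive integer with*

$$2^{24J}\le n,\qquad90\cdot16^J\sqrt n\le\rho.\tag{15}$$

*Then every deterministic method has a run with at least $Jn$ calls having $\varepsilon<(1+\kappa)\Delta$, or a run with at least $\exp(n^{1/4})$ calls having $\varepsilon<n\Delta$.*

*Proof.* Suppose that some method has neither kind of run. Set

$$T=Jn,\qquad Q=e^{n^{1/4}},\qquad r=n^{-1/6},\qquad R_0=2r\sqrt n,$$

$$G=\frac{45\cdot16^J}r,\qquad\theta=\frac\kappa{80J},\qquad b_k=1+\frac\kappa2\Big(1-\frac kT\Big).$$

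By (15), $GR_0\le\rho$. After rescaling, we may thus assume that $\Delta=1$, $M=G$ and $R\ge R_0$. A call is *counted* if $\varepsilon<n$, and *precise* if $\varepsilon<1+\kappa$. Every estimate below stated for large $n$ is uniform in $J$, because $J\le\log_2n$ and $256^J\le n^{1/3}$.

*The oracle.* It maintains a convex function $\varphi$, the set $K=\{\varphi\le0\}$, and a subspace $H$. Initially,

$$\varphi(y)=\max\{0,\ G(\|y\|-R_0)\},\qquad H=\{0\}.$$

Adding a piece means replacing $\varphi$ by its maximum with that piece. A call $(x,\varepsilon)$ is handled as follows.

1. If the call is counted and $\operatorname{dist}(\bar y(K),H)>1/2$, replace $H$ by the span of $H$ and $\bar y(K)$.

2. If the call is counted and $x\notin H$, add the masking piece $\langle u,\cdot\rangle-1$. Here $u$ is the normalized projection of $x$ onto $H^\perp$.

3. If this is the $k$th precise call, add the steep piece $b_k+\langle g^k,\cdot\rangle$.

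4. Return an affine piece of $\varphi$ active at $x$.

The vector $g^k$ has norm $G$ and is chosen so that, for the current $K$ and $H$:

- (i) $g^k$ is orthogonal to the points of the precise calls with numbers in $[k-n/8,\,k]$;
- (ii) $\langle g^k,z\rangle\le\theta\operatorname{dist}(z,H)$ for the point $z$ of every counted call so far;
- (iii) $\nu_K\{y\mid b_k+\langle g^k,y\rangle\le0\}\ge1/4$.

*The vectors $g^k$ exist.* We prove this by induction, for up to $T$ precise calls and $Q+1$ counted calls.

Initially $\nu(K)\ge3/4$, by Markov's inequality. When a masking piece is added, $\langle u,\bar y(K)\rangle\le1/2$. By (12), it removes at most the fraction $e^{-n^{1/3}/8}$ of $\nu(K)$. For large $n$, all masking pieces together multiply $\nu(K)$ by at least $2/3$. Using (iii) for the earlier steep pieces, we obtain

$$\nu(K)\ge4^{-T}/2.\tag{16}$$

When $H$ is enlarged, it already contains the mean from the previous enlargement, or the initial mean $0$. The mean has thus moved by more than $1/2$ since then. By (13), $\ln\nu(K)$ has decreased by more than $1/(8r^2)$. So, for large $n$,

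$$\dim H\le8r^2\ln(2\cdot4^T)\le16Jn^{2/3}\le n/8.$$

All eigenvalues of $\Sigma(K)$ are at most $r^2$. If more than $n/2$ of them were below $r^2256^{-J}/9$, then $\det\Sigma(K)<r^{2n}16^{-T}3^{-n}$. For $n\ge15$, this contradicts (14) and (16). Hence there is a subspace $V_0$ of dimension at least $n/2$ such that, for every $g\in V_0$ of norm $G$, the variable $\langle g,y\rangle$ has standard deviation at least $Gr16^{-J}/3=15$ under $\nu_K$.

Let $V$ consist of the vectors in $V_0$ orthogonal to $H$, to $\bar y(K)$, and to the points in (i). Then $\dim V\ge n/4-2\ge n/5$. Every $g\in V$ of norm $G$ satisfies (i). It also satisfies (iii): the variable $\langle g,y\rangle$ has mean zero and $b_k\le3/2$, so Lemma 1(a) and (b) give

$$\nu_K\{y\mid\langle g,y\rangle\le-b_k\}\ge\frac1e-\frac1{10}>\frac14.$$

Now draw $g$ uniformly from the sphere of radius $G$ in $V$. The projection of a point $z$ onto $V$ has norm at most $\operatorname{dist}(z,H)$. By Lemma 1(d), condition (ii) fails with probability at most

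$$(Q+1)\exp\Big(-\frac{n\theta^2}{10G^2}\Big)\le(Q+1)\exp\Big(-\frac{\kappa^2n^{1/3}}{2\cdot10^8J^2}\Big).$$

This is below $1$ for large $n$, so a suitable $g^k$ exists.

*The answers remain valid.* At every moment, $\varphi$ is nonnegative and $G$-Lipschitz. By (16), it vanishes at a point of norm at most $R_0$. It is therefore admissible in (1), with minimum $0$.

Fix a call $(x,\varepsilon)$ with returned value $\tilde f$. The returned piece is a minorant of every later $\varphi$. We must show that every later $\varphi$ also satisfies $\varphi(x)\le\tilde f+\varepsilon$.

If the call is not counted, then for large $n$,

$$\varphi(x)\le G(\|x\|+R_0)\le\tilde f+2GR_0\le\tilde f+180\,n^{2/3}\le\tilde f+\varepsilon.$$

Suppose that it is counted, and let $d=\operatorname{dist}(x,H)$ just after the call. Then $\tilde f\ge(d-1)_+$. Since $H$ only grows, every later masking piece is at most $d-1$ at $x$. By (ii), a later steep piece with number $j$ is at most

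$$b_j+\theta d\le1+\kappa/2+\theta+(d-1)_+\le\tilde f+1+\kappa$$

at $x$. This settles the case $\varepsilon\ge1+\kappa$.

Finally, suppose that it is the $k$th precise call. By (i), we also have $\tilde f\ge b_k$. Consider a steep piece with number $j>k$.

- If $j\le k+n/8$, its value at $x$ is $b_j\le b_k$, by (i).
- If $j>k+n/8$ and $d\le5$, then $b_j\le b_k-\kappa/(16J)=b_k-5\theta$. Its value is at most $b_j+\theta d\le b_k$.
- If $d>5$, its value is at most $3/2+d/2\le d-1$.

Thus $\varphi(x)=\tilde f$ at all later times. The answer is valid even if $\varepsilon=0$.

*The method fails.* Each finite part of this interaction begins a run on the current $\varphi$. By assumption, there are fewer than $T$ precise calls and fewer than $Q$ counted calls. So $\varphi$ changes only finitely often, the entire interaction is a run, and the method stops at some $\hat x$.

Process $\hat x$ as one more precise call, with number $k\le T$, and let $f$ be the resulting $\varphi$. All answers are valid for $f$, but $f(\hat x)-f^*\ge b_k\ge1=\Delta$. This is a contradiction. ∎

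We can now determine the optimal work.

**Theorem 7** *Let $c$ be positive and nonincreasing, and let it satisfy* (4). *Then* (5) *holds for all $n\ge1$ and $\rho\ge4$. The bound is attained by Algorithm 2.1 if $\rho\le n$, and by Algorithm 2.2 if $\rho>n$. Randomized methods improve on it by at most a factor $O(\ln(1+n))$, and by at most a constant if $\rho^2\le n$. All constants depend only on $D$.*

*Proof.* For $\rho\le n$, the upper bound follows from Proposition 2 and $c(\Delta/2)\le Dc(\Delta)$.

For $\rho>n$, put $\mathcal I=\int_\Delta^{1/n}c(s)\,ds/s$. Monotonicity gives $\ln(2n)\,c(\delta_j)\le\int_{\delta_{j-1}}^{\delta_j}c(s)\,ds/s$. By Proposition 3, the work of Algorithm 2.2 is at most

$$44\,n\ln(4n)\,c(\Delta/2)+88\,n\int_{\Delta/2}^2c(s)\,\frac{ds}s.$$

The integral is at most $\mathcal I+c(\Delta/2)\ln(4n)$. This proves the upper bound.

For the lower bound, set $\mathcal I=0$ when $\rho\le n$. Apply Proposition 4 with

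$$m=\min\{n,\lfloor\rho^2/16\rfloor\}\ge\min\{n,\rho^2\}/32.$$

Since $\tau_{P+1}<\Delta/2$, we have $\tau_{P-1}<32\Delta$, and so $c(\Delta)\le D^5c(\tau_{P-1})$. Since $\tau_0\ge1/n$, we also have

$$\mathcal I\le\ln8\sum_{p=1}^{P+1}c(\tau_p)\le(D^3+D^6)\ln8\sum_{p=0}^{P-1}c(\tau_p).$$

Every method, randomized or not, therefore has worst-case work

$$\gtrsim\ \min\{n,\rho^2\}\,c(\Delta)+n\mathcal I.\tag{17}$$

Put $t=\min\{\rho,n\}^2/n$, so that $t\le n$. The right-hand side of (5) equals $n\ln(1+t)\,c(\Delta)+n\mathcal I$. Since $n\ln(1+t)\le\min\{\rho^2,\,n\ln(1+n)\}$, estimate (17) proves the statements about randomized methods. It also proves (5) whenever $t$ is below an absolute constant.

For larger $t$, apply Theorem 6 with $\kappa=1$ and $J=\lfloor(\log_2t)/24\rfloor$. Its hypotheses hold because $2^{24J}\le t\le n$ and

$$90\cdot16^J\le90\,t^{1/6}\le\sqrt t\le\rho/\sqrt n.$$

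We obtain

$$W\ge\min\{Jn\,c(2\Delta),\ e^{n^{1/4}}c(n\Delta)\}\ge c(\Delta)\min\{Jn/D,\ e^{n^{1/4}}D^{-\lceil\log_2n\rceil}\}.$$

The last expression is $\gtrsim n\ln(1+t)\,c(\Delta)$. Together with (17), this proves (5). ∎

In high dimension, the constants can be found as well.

**Theorem 8** *If $\varepsilon_1,\dots,\varepsilon_N$ satisfy* (6), *then in any dimension $N$ calls with these errors suffice to solve* (1) *to accuracy $\Delta$. Conversely, every deterministic method that always makes fewer than $n$ calls has a run whose errors satisfy* (6).

*Proof.* Recall that $M=R=1$. Put $\varepsilon_{N+1}=0$ and $t_k=(\Delta-\varepsilon_k)_+$, so that (6) reads $\sum_{k=1}^{N+1}t_k^2>1$.

For the first statement, set $x^1=0$ and $x^{k+1}=x^k-t_kg^k$, where $g^k$ is returned at $x^k$ with error $\varepsilon_k$. The exact subgradient $g^{N+1}$ is used only in the analysis. By (2) and $t_k(\Delta-\varepsilon_k)=t_k^2$,

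$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2t_k\big(f(x^k)-f^*-\Delta\big)-t_k^2.$$

Summing gives $\sum_{k=1}^{N+1}t_k(f(x^k)-f^*-\Delta)<0$. The average of $x^1,\dots,x^{N+1}$ with weights proportional to $t_k$ is the required point.

For the converse, answer the $k$th call as follows. Choose an unused coordinate $i_k$ with the largest $|x^k_{i_k}|$, and a sign $s_k$ with $s_kx^k_{i_k}\ge0$. Set $l_k(y)=s_ky_{i_k}+t_k$, and return a piece of $\varphi_k=\max\{0,l_1,\dots,l_k\}$ active at $x^k$. For $j>k$,

$$l_j(x^k)\le|x^k_{i_k}|+\Delta\le l_k(x^k)+\varepsilon_k,$$

so the answer is valid for every later $\varphi_j$. The function $\varphi_k$ vanishes at the point whose coordinates are $-s_jt_j$ in positions $i_j$ for $j\le k$, and zero elsewhere. It is therefore admissible as long as $\sum_{j\le k}t_j^2\le1$.

If $\Delta^2+\sum_{j\le k}t_j^2>1$ for a first index $k$, then the first $k$ calls occur in a run on $\varphi_{k-1}$, where $\varphi_0=0$. That run satisfies (6). Otherwise, the method stops after $N<n$ calls with $\sum_{k=1}^{N+1}t_k^2\le1$. Treat its output as call $N+1$. Then $\varphi_{N+1}$ is admissible, has minimum $0$, and is at least $\Delta$ at the output, which is a contradiction. ∎

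Among methods with fewer than $n$ calls, Theorem 8 shows that the work is at least

$$(M^2R^2-\Delta^2)\inf_{0\le\varepsilon<\Delta}\frac{c(\varepsilon)}{(\Delta-\varepsilon)^2}.$$

When the infimum is attained, using the minimizing $\varepsilon$ throughout achieves this bound to within the cost of one call. For $c(\varepsilon)=\varepsilon^{-\alpha}$, the optimal error is $\alpha\Delta/(\alpha+2)$.

We close with three remarks. First, the second alternative in Theorem 6 cannot be dropped. Call the oracle with error $2\Delta$ on a $\Delta$-net of $B$, and let $\varphi$ be the maximum of the returned pieces. Then $f-4\Delta\le\varphi\le f$ on $B$. The body $K=\{y\in B\mid\varphi(y)\le\min_B\varphi+5\Delta\}$ lies between $L(\Delta)$ and $L(9\Delta)$, so $\operatorname{vol}K\le36^n\operatorname{vol}L(\Delta/4)$. Since $(1-1/e)^8<1/36$, the argument for Step 1 of Algorithm 2.2 finishes with $8n$ calls of error $\Delta/2$.

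Second, all the lower bounds hold for Lagrangian duals. Each hard function is the maximum of a compact family of affine functions, and each answer belongs to that family. Take the family as $\Xi$ in (3), with $q$ the intercept and $h$ the slope. Every answer is then an $\varepsilon$-optimal solution of the subproblem.

Third, the oracle in Theorem 6 builds the function in response to the calls, so that proof does not cover randomized methods. Whether they can save the remaining factor $\ln n$ is left open.
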